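# Near-optimal transport by shared-noise diffusion models for all exponents $1<p<\infty$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Running two diffusion models with the same random seed couples their output distributions. This coupling is used for data translation and as a surrogate for optimal transport, but little is known about its cost. We prove that when one of the two distributions is log-concave, the coupling attains the Wasserstein distance $\mathcal W_p$ up to a factor depending only on $p$, simultaneously for all $1<p<\infty$. The factor does not depend on the dimension or on any smoothness or condition number, and the other distribution needs only a finite $p$-th moment. The result follows from a tail bound that compares the shared-noise coupling with every other coupling. In particular, log-concave distributions under $\mathcal W_p$ embed into $L^p$ with dimension-free distortion. We also show that no simultaneous coupling of the log-concave distributions has such a guarantee for $p=1$ or $p=\infty$. This settles the dimension-free pairwise multi-marginal transport problem on this class for every $p\in[1,\infty]$.

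## 1 Introduction

Diffusion models [13, 27] generate a sample by passing Gaussian noise through a reverse-time stochastic differential equation (SDE). Models for different distributions tend to produce similar outputs from the same noise, and this is exploited in image translation and editing [28]. More recently, the root mean squared distance between the two outputs was proposed as a scalable surrogate for the Wasserstein distance $\mathcal W_2$ [1]. The comparison established there is topological: the two distances have the same convergent sequences among distributions on a fixed compact set. This leaves open how far the coupling is from optimal, how the gap depends on the dimension, and what happens for other transport costs.

In this paper, we answer these questions when one distribution is log-concave. Let $X_0\sim\mu$ and $Y_0\sim\nu$ be generated from the same noise, with $\nu$ log-concave on $\mathbb R^d$. We prove (Corollary 5.5) that
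$$
\mathcal W_p(\mu,\nu)\le \big(\mathbb E|X_0-Y_0|^p\big)^{1/p}\le C_p\,\mathcal W_p(\mu,\nu),\qquad 1<p<\infty, \tag{1}
$$
where $C_p$ depends only on $p$. Neither sampler uses the other distribution or the exponent. The range of exponents is exact, even if the diffusion sampler is replaced by any other construction (Proposition 5.7).

Our main theorem is a tail bound for $|X_0-Y_0|$ (Theorem 5.4). Its proof starts from the quadratic case (Theorem 4.5), in which the cost incurred at each noise level is charged to the decrease of $\mathcal W_2^2$ along the heat flow. That argument uses entropy identities that are specific to $p=2$.

To bound the probability of a displacement larger than $\lambda$, we split the sampler at noise variance $\lambda^2$. Below this level, we apply the quadratic bound to posterior distributions at stopping times (Proposition 5.1). Above it, we linearize the sampler and write the linear response using one forward and one reverse stochastic integral (Proposition 5.2). This representation gives dimension-free $L^p$ bounds on both sides of $p=2$.

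### 1.1 Simultaneous couplings

**Pairwise multi-marginal transport.** Given a class of distributions, one seeks random vectors $X_\nu\sim\nu$ on a single probability space such that *every* pair is nearly optimally coupled. The problem appears in metric labeling [17] and locality-sensitive hashing [8], and was studied systematically by Li and Anantharam [19]. For the cost $|x-y|^p$ and the class of all distributions on $\mathbb R^d$, they showed that a finite ratio is possible exactly when $d=1$ or $p<1$. Some assumption in (1) is therefore necessary. Related obstructions to embedding Wasserstein spaces are in [3, 26].

**Shared noise.** After a time change, the reverse SDE is Eldan's stochastic localization [10, 16]. A shared Brownian motion was used to bound Wasserstein distances from above in the central limit theorem [11], and between exponential tilts of a log-concave measure in [15]. Alberts, Xu and Ye [1] studied the coupling for general pairs. The middle term of (1) with $p=2$ is their "Eldan's $0$-distance".

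### 1.2 Additional related works

#### 1.2.1 Stability of transport maps

**Diffusion flow maps.** The deterministic diffusion encoder was conjectured to be an optimal transport map [14], which is false in general [18]. The closest quantitative result to ours is by Chewi, Eichinger and Pooladian [9]. When one distribution satisfies a one-sided Hessian condition, they bound the $L^2$ distance between the two deterministic flow maps by a multiple of $\mathcal W_2$ times a logarithm involving $d/\mathcal W_2^2$. Our bound concerns the stochastic sampler, has no logarithm, and covers all $1<p<\infty$.

**Linearized optimal transport.** Brenier maps from a common reference also give a simultaneous coupling. The general bounds are of Hölder type [24], and the Lipschitz bound in [22] depends on two-sided curvature of the potential.

#### 1.2.2 Techniques

Inequality (2) below is the cost reduction behind rectified flow [20]. Lemma 4.3 is a form of chaining with mutual information [4]; versions based on Gaussian estimation error appear in [29, 30]. We also use Burkholder's good-$\lambda$ method [7], the forward–backward martingale decomposition of Lyons and Zheng [21], and a damped martingale estimate of the kind used for Riesz transforms [6].

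### 1.3 Notations

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_F$ for the Frobenius norm, and $\|U\|_p=(\mathbb E|U|^p)^{1/p}$. The set of distributions on $\mathbb R^d$ with finite $p$-th moment is $\mathcal P_p$. Differential entropy is $h$ and mutual information is $I(\cdot\,;\cdot)$. Log-concave distributions may be supported on an affine subspace. Constants $C,K$ may change from line to line. They depend only on the exponents in the statement at hand, and never on $d$, $\mu$ or $\nu$.

## 2 Preliminaries

### 2.1 Wasserstein distances

For $p\in[1,\infty]$, $\mathcal W_p(\mu,\nu)$ is the infimum of $\|U-V\|_p$ over $U\sim\mu$, $V\sim\nu$. For $p=2$ and $\mu$ with a density, Brenier's theorem gives an optimal $V$ that is a function of $U$.

For $U,\omega\in L^2$, the curve $u\mapsto\mathrm{law}(U-u\omega)$ solves the continuity equation with velocity $-\mathbb E[\omega\mid U-u\omega]$. By [2, Theorem 8.3.1],
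$$
\mathcal W_2^2\big(\mathrm{law}(U),\mathrm{law}(U-\omega)\big)\le\int_0^1\big\|\mathbb E[\omega\mid U-u\omega]\big\|_2^2\,du. \tag{2}
$$

### 2.2 Gaussian channels and log-concavity

Let $\mu_t=\mu*\mathcal N(0,tI)$, and define $\nu_t$ likewise. The distance $\mathcal W_2(\mu_t,\nu_t)$ is nonincreasing in $t\ge0$. Put
$$
\alpha_t=-\nabla\log\mu_t,\qquad \beta_t=-\nabla\log\nu_t,\qquad \mu(dy\mid t,x)\propto e^{-|x-y|^2/2t}\mu(dy).
$$
The posterior $\mu(\cdot\mid t,x)$ has mean $m^\mu_t(x)=x-t\alpha_t(x)$.

For $U\sim\mu\in\mathcal P_2$ and $U_t=U+\mathcal N(0,tI)$, the de Bruijn and I-MMSE identities [12] are
$$
\frac{d}{dt}h(\mu_t)=\frac12\|\alpha_t(U_t)\|_2^2,\qquad I(U;U_t)=\frac12\int_0^{1/t}\big\|U-\mathbb E[U\mid U_{1/z}]\big\|_2^2\,dz .
$$
We also use their conditional versions.

If $\nu$ is log-concave, then so is $\nu_t$, and $\kappa=\nu(\cdot\mid t,x)$ is $1/t$-strongly log-concave. Hence, for every distribution $\kappa'$ and Lipschitz function $g$ (see [5]),
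$$
\mathcal W_2^2(\kappa',\kappa)\le 2t\,\mathrm{KL}(\kappa'\|\kappa),\qquad \mathbb E_\kappa e^{g-\mathbb E_\kappa g}\le e^{t\,\mathrm{Lip}(g)^2/2}. \tag{3}
$$
We have $\nabla\beta_t=I/t-\mathrm{Cov}(\kappa)/t^2$, and $-t^3\nabla^2\beta_t$ is the third central moment tensor of $\kappa$. It follows that
$$
0\preceq\nabla\beta_t\preceq I/t,\qquad |\beta_t(x)-\beta_t(x-z)-\nabla\beta_t(x)z|\le C\min\Big\{\frac{|z|}{t},\frac{|z|^2}{t^{3/2}}\Big\}. \tag{4}
$$

Finally, suppose $\mathbb Ee^{\langle z,\xi\rangle}\le e^{\sigma^2|z|^2/2}$ for all $z$. The Donsker–Varadhan formula gives, for any random variable $S$,
$$
\|\mathbb E[\xi\mid S]\|_2^2\le2\sigma^2I(\xi;S). \tag{5}
$$

### 2.3 Martingale inequalities

For a continuous local martingale $M$ in $\mathbb R^d$, let $M^*=\sup|M|$, and let $[M]$ be the trace of its total quadratic variation. If $M$ starts at zero, the Burkholder–Davis–Gundy (BDG) inequalities say that $\|M^*\|_p$ and $\|[M]^{1/2}\|_p$ are comparable for $0<p<\infty$, with dimension-free constants [23].

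For a real continuous martingale and $1\le p<\infty$, the inequalities of Doob and Burkholder [7] give
$$
\mathbb P\big(\max\{M^*,[M]^{1/2}\}>\lambda\big)\le C\lambda^{-p}\sup_t\mathbb E|M_t|^p. \tag{6}
$$

## 3 Setup of the shared-noise coupling and assumptions

### 3.1 Forward and reverse processes

**Forward process.** For $\mu\in\mathcal P_1$, let $X_t=X_0+B_t$, where $X_0\sim\mu$ and $B$ is an independent Brownian motion. Let $\mathcal F_t=\sigma(X_r:r\ge t)$, with the usual augmentation. Reverse martingales and reverse stopping times refer to this filtration, read as $t$ decreases.

**Reverse process.** The process $\theta_s=sX_{1/s}$ is $sX_0$ plus a Brownian motion independent of $X_0$. By the innovation theorem (see [16]),
$$
d\theta_s=m^\mu_{1/s}(\theta_s/s)\,ds+dW_s,\qquad\theta_0=0, \tag{7}
$$
where $W$ is a Brownian motion for $(\mathcal F_{1/s})_s$. In the original time this is the diffusion sampler
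$$
X_t=X_T-\int_t^T\alpha_r(X_r)\,dr+\int_t^T d\bar W_r,\qquad 0<t<T. \tag{8}
$$
Here $\bar W$ is the reverse-time Brownian noise given by $\int_t^Td\bar W_r=\int_{1/T}^{1/t}s^{-1}dW_s$. Integrals against $\bar W$ are Itô integrals in reverse time. The variance-preserving sampler differs from (8) by a deterministic rescaling.

Suppose $\mu$ has an exponential moment, as every log-concave distribution does. Then the drift in (7) is locally Lipschitz for $s>0$ and near $(s,\theta)=(0,0)$. By the Yamada–Watanabe theorem, (7) has a unique strong solution, and we write $\Phi_\mu(W)=\lim_{s\to\infty}\theta_s/s\sim\mu$.

### 3.2 The coupling

**Assumption 1.** $\mu\in\mathcal P_1$, and $\nu$ is log-concave.

This assumption is in force throughout. Take $(X,W)$ as above. Let $\eta$ be the strong solution of (7) for $\nu$ driven by the same $W$, and set
$$
Y_t=t\eta_{1/t},\qquad Y_0=\Phi_\nu(W),\qquad D_t=X_t-Y_t .
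$$
We call $(X_0,Y_0)$ the *shared-noise coupling*. It equals $(\Phi_\mu(W),\Phi_\nu(W))$ when $\mu$ has an exponential moment. The next two lemmas are proved in Appendix A.

**Lemma 3.1 (Basic properties).**

(i) The processes $\alpha_t(X_t)$ and $\beta_t(Y_t)$ are reverse martingales with second moments at most $d/t$. For $r<R$, the law of $Y_r$ given $\mathcal F_R$ is $\nu_r(\cdot\mid R-r,Y_R)$.

(ii) The difference satisfies
$$
\dot D_t=\alpha_t(X_t)-\beta_t(X_t-D_t). \tag{9}
$$
As $t\to\infty$, $D_t\to\mathbb ED_0$ in $L^1$, and in $L^2$ if $\mu\in\mathcal P_2$.

**Lemma 3.2 (Contraction).** If $\dot Z^i_r=g^i_r-\beta_r(X_r-Z^i_r)$ on $[t,T]$ for $i=1,2$, then
$$
|Z^1_t-Z^2_t|\le|Z^1_T-Z^2_T|+\int_t^T|g^1_r-g^2_r|\,dr .
$$

## 4 Guarantee for the quadratic cost

In this section $\mu\in\mathcal P_2$. We abbreviate $\alpha_r=\alpha_r(X_r)$, $\beta_r=\beta_r(Y_r)$ and $\Delta_r=\alpha_r-\beta_r$. The proofs are in Appendix B.

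### 4.1 An entropy bound on the cost

**Lemma 4.1.** Suppose $\mu$ and $\nu$ are centered, and let $H_r=\frac12\int_r^\infty\|\Delta_u\|_2^2\,du$. Then
$$
\|D_0\|_2^2=2\int_0^\infty r\|\Delta_r\|_2^2\,dr=4\int_0^\infty H_r\,dr .
$$
For any $\omega$ with $X_r-\omega\sim\nu_r$,
$$
H_r\le h(\nu_r)-h(\mu_r)+\mathbb E\langle\beta_r,\omega\rangle .
$$

### 4.2 Estimates at one noise level

Fix $t>0$. Let $\omega$ be the function of $X_t$ for which $(X_t,X_t-\omega)$ is $\mathcal W_2$-optimal between $\mu_t$ and $\nu_t$. Then $X_r-\omega\sim\nu_r$ for every $r\ge t$. Define the nondecreasing function
$$
\delta(r)=\mathcal W_2^2(\mu_t,\nu_t)-\mathcal W_2^2(\mu_r,\nu_r),\qquad r\ge t .
$$

We observe $\omega$ through a second Gaussian channel $S_v=\omega+B'_v$, where $B'$ is an independent Brownian motion. For $r>t$ and $v>0$, let $\mathcal G_{r,v}=\mathcal F_r\vee\sigma(S_u:u\ge v)$ and
$$
e(r,v)=\big\|\omega-\mathbb E[\omega\mid\mathcal G_{r,v}]\big\|_2^2,\qquad i(r,v)=I(\omega;S_v\mid X_r),
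$$
$$
\alpha_{r,v}=\mathbb E\Big[\frac{X_r-X_t}{r-t}\,\Big|\,\mathcal G_{r,v}\Big],\qquad J(r,v)=\|\alpha_{r,v}-\alpha_r\|_2^2,\qquad \Pi(r)=\sum_{k\ge0}2^kJ(r,4^kr).
$$
The conditional expectations here depend only on $(X_r,S_v)$. We also have $i(r,v)=I(X_t;S_v\mid X_r)$.

**Lemma 4.2 (Dissipation).** For $R,T>t$ and $v>0$, we have $e(R,v)\le\delta(R+v)$ and
$$
\sum_{k\ge0}2^{-k}e(R,4^kv)\le2\delta(R+v),\qquad \sum_{k\ge0}2^ki(R,4^kv)\le\frac{2\delta(R+v)}{v},\qquad \int_T^{2T}r\Pi(r)\,dr\le8\delta(3T).
$$

**Lemma 4.3 (Chaining).** Let $R>t$ and $\xi\in L^2$. If $N^2=\sum_{k\ge0}2^k\|\mathbb E[\xi\mid\mathcal G_{R,4^kR}]\|_2^2$ is finite, then
$$
|\mathbb E\langle\xi,\omega\rangle|\le(\|\xi\|_2+2N)\sqrt{\delta(2R)} .
$$

**Lemma 4.4 (Entropy comparison).** For $r>t$ and $v>0$,
$$
h(\nu_r)-h(\mu_r)\le i(r,v)+\frac{e(r,v)}{r-t}-\mathbb E\langle\alpha_{r,v},\omega\rangle .
$$

When these estimates are summed over dyadic $t$, the terms involving $\delta$ telescope.

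**Theorem 4.5 (Quadratic cost).** There is a universal $C$ such that $\|X_0-Y_0\|_2\le C\,\mathcal W_2(\mu,\nu)$.

## 5 Guarantee for general costs

Fix exponents $1<a<2\le b<\infty$ and *any* coupling $(Y^\circ+w,\,Y^\circ)$ of $(\mu,\nu)$. Put
$$
\varepsilon=\mathbb E\min\{|w|^a,|w|^b\},
$$
which we may assume finite. By scaling, it is enough to bound the probability of a displacement of order one, so we split the sampler at $t=1$.

We use two probability measures. In both, $(Y^\circ,w)$ has the given law and $B$ is an independent Brownian motion:
$$
\mathbb P:\ X_t=Y^\circ+w+B_t,\qquad\qquad \mathbb Q:\ X_t=Y^\circ+B_t .
$$
Thus $\mathbb P$ is the measure of Section 3, and under $\mathbb Q$ the process $X$ is the forward process of $\nu$. For $t>0$ the two measures are equivalent on $\mathcal F_t$, with density $d\mathbb P/d\mathbb Q$ equal to
$$
L_t=\frac{\mu_t}{\nu_t}(X_t)=\mathbb E_{\mathbb Q}[\ell_t\mid\mathcal F_t],\qquad \ell_t=\exp\Big(\frac{\langle w,X_t-Y^\circ\rangle}{t}-\frac{|w|^2}{2t}\Big). \tag{10}
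$$
For a process that is a smooth function of $(t,X_t)$, $\nabla$ denotes the spatial gradient of that function evaluated at $X_t$. The proofs for this section are in Appendix C.

### 5.1 Small noise levels

The posteriors of $\nu$ are log-concave, so Theorem 4.5 can be applied again at any reverse stopping time. For $t\le1$, they are also concentrated enough to give a maximal inequality for their distance to the posteriors of $\mu$, once large displacements are removed.

**Proposition 5.1.** $\mathbb P(|D_0|>|D_1|+3)\le C\varepsilon$.

### 5.2 Large noise levels

Under $\mathbb Q$, define
$$
\bar w_t=\mathbb E_{\mathbb Q}[w\mid\mathcal F_t],\qquad f_t=\mathbb E_{\mathbb Q}\big[\langle w,B_t\rangle/t\mid\mathcal F_t\big],\qquad A_t=\nabla\beta_t(X_t).
$$
The process $f$ is the part of $L-1$ that is linear in $w$. Since $\alpha_t(X_t)=\beta_t(X_t)-\nabla L_t/L_t$, the linearization of (9) is
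$$
\dot Z_t=A_tZ_t-\nabla f_t,\qquad Z_T=\bar w_T . \tag{11}
$$

**Proposition 5.2 (Linear response).** Let $1<p<\infty$ and $w\in L^p$. Under $\mathbb Q$, $\|Z_t\|_p\le C\|w\|_p$ for all $0<t\le T<\infty$.

The linearization errors are summable over the dyadic noise levels above one. This gives the following bound.

**Proposition 5.3.** There are $K$ and $C$, depending only on $a$ and $b$, such that $\mathbb P(|D_1|>K)\le C\varepsilon$.

### 5.3 Tail bound and near-optimality

**Theorem 5.4 (Tail bound).** Let $\mu\in\mathcal P_1$, let $\nu$ be log-concave, and let $1<a<2\le b<\infty$. For every coupling $(Y^\circ+w,Y^\circ)$ of $(\mu,\nu)$ and every $\lambda>0$, the shared-noise coupling satisfies
$$
\mathbb P\big(|X_0-Y_0|>\lambda\big)\le C_{a,b}\;\mathbb E\min\Big\{\Big(\frac{|w|}\lambda\Big)^a,\Big(\frac{|w|}\lambda\Big)^b\Big\}.
$$

**Corollary 5.5 (All exponents).** Inequality (1) holds for every $1<p<\infty$ and $\mu\in\mathcal P_p$.

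More generally, let $c$ be positive and $C^1$ on $(0,\infty)$, with $c(0)=0$ and $1<p_0\le xc'(x)/c(x)\le p_1<\infty$. Then
$$
\mathbb E\,c(|X_0-Y_0|)\le C_{p_0,p_1}\inf_{U\sim\mu,\,V\sim\nu}\mathbb E\,c(|U-V|).
$$

**Corollary 5.6 (Embedding).** Let $g\sim\mathcal N(0,I_d)$ be independent of $W$. For every $1<p<\infty$, the map $\nu\mapsto\langle g,\Phi_\nu(W)\rangle$ embeds the log-concave distributions on $\mathbb R^d$, with metric $\mathcal W_p$, into $L^p$ with distortion at most $C_p$.

### 5.4 The endpoint exponents

Let $r_p(d)$ be the infimum of those $r$ for which there are random vectors $X_\nu\sim\nu$ on one probability space, indexed by the log-concave $\nu$ on $\mathbb R^d$, such that $\|X_\nu-X_{\nu'}\|_p\le r\,\mathcal W_p(\nu,\nu')$ for all pairs.

**Proposition 5.7.** For $d\ge2$, we have $r_1(d)=\infty$ and $r_\infty(d)\ge\sqrt{(d-1)/3}-1$. Consequently, for $p\in[1,\infty]$,
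$$
\sup_d r_p(d)<\infty\quad\Longleftrightarrow\quad 1<p<\infty .
$$

*Remark 5.1.* The obstruction at $p=1$ uses only smooth, strongly log-concave perturbations of the standard Gaussian in the plane. Additional regularity of this kind therefore does not remove it.

## 6 Discussion

Several questions remain. First, we have not optimized $C_p$. Its growth as $p\to1$ and $p\to\infty$ is of interest, as is the possibility of a weak-type bound with $a=1$ in Theorem 5.4, which Proposition 5.7 does not exclude.

Second, we treat exact scores in continuous time. Discretization for log-concave targets is analyzed in $L^2$ in [1], and an $L^p$ analysis would turn (1) into a complexity bound for approximating $\mathcal W_p$.

Finally, the proofs rely on the martingale structure of the stochastic sampler. They do not cover the deterministic flow map studied in [9].

## Appendix A. Proofs in Section 3

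*Proof of Lemma 3.1.* (i) We have $\alpha_t(X_t)=\mathbb E[B_t/t\mid\mathcal F_t]$, and $B_t/t$ is a reverse martingale for $\sigma(X_0)\vee\mathcal F_t$. This proves the claims for $\alpha$.

The process $Y$ has the law of the forward process of $\nu$. It is a strong solution driven by a Brownian motion of $(\mathcal F_{1/s})_s$, so it is Markov in this filtration with the same reverse transitions. The remaining claims follow.

(ii) Subtracting the two equations (8) gives (9). Subtracting the two equations (7) gives
$$
D_t=t\int_0^{1/t}\big(m^\mu_{1/s}(X_{1/s})-m^\nu_{1/s}(Y_{1/s})\big)\,ds .
$$
Let $U$ be integrable, with $(U,X_0)$ independent of $B$. As $t\to\infty$, the law of $(U,X_t/\sqrt t)$ converges in total variation to a product law. Truncating $U$ shows that
$$
\mathbb E[U\mid X_t]\to\mathbb EU\quad\text{in }L^1,\text{ and in }L^2\text{ if }U\in L^2. \tag{12}
$$
Applying this to both posterior means proves the limit. ∎

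*Proof of Lemma 3.2.* The map $\beta_r$ is monotone by (4). Therefore $\frac12\frac d{dr}|Z^1_r-Z^2_r|^2\ge-|Z^1_r-Z^2_r|\,|g^1_r-g^2_r|$, and we integrate over $[t,T]$. ∎

## Appendix B. Proofs in Section 4

### B.1 Proofs of the lemmas

*Proof of Lemma 4.1.* Since $\dot D=\Delta$ is a reverse martingale,
$$
\|D_T-D_t\|_2^2=2\int_t^T(r-t)\|\Delta_r\|_2^2\,dr .
$$
Letting $t\to0$ and $T\to\infty$, and using Fubini's theorem, gives the first claim.

Both $h(\mu_T)$ and $h(\nu_T)$ equal $\frac d2\log(2\pi eT)+o(1)$ as $T\to\infty$. De Bruijn's identity and the martingale property give the improper integrals
$$
h(\nu_r)-h(\mu_r)=\frac12\int_r^\infty\big(\|\alpha_u\|_2^2-\|\beta_u\|_2^2\big)du,\qquad \mathbb E\langle\beta_r,D_r\rangle=-\int_r^\infty\mathbb E\langle\beta_u,\Delta_u\rangle\,du .
$$
Their sum is $H_r$. The function $-\log\nu_r$ is convex, and $X_r-\omega$ and $Y_r$ have the same law. Hence
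$$
\mathbb E\langle\beta_r,D_r-\omega\rangle\le\mathbb E\big[-\log\nu_r(X_r-\omega)+\log\nu_r(Y_r)\big]=0 .\qquad∎
$$

*Proof of Lemma 4.2.* For $u\in(0,1]$, write
$$
X_{R+v}-u\omega=X_R-u\Big(\omega-\frac{X_{R+v}-X_R}{u}\Big).
$$
Jointly with $(X_R,\omega)$, the bracket is distributed as $S_{v/u^2}$. So the mean squared error in estimating $\omega$ from $X_{R+v}-u\omega$ is at least $e(R,v/u^2)$. Apply (2) with $U=X_{R+v}$, and recall that $\|\omega\|_2=\mathcal W_2(\mu_t,\nu_t)$. This gives
$$
\int_0^1e(R,v/u^2)\,du\le\delta(R+v). \tag{13}
$$
The function $e$ is nondecreasing in its second argument, so the first bound follows. Splitting $(0,1]$ into the intervals $(2^{-k-1},2^{-k}]$ gives the second.

The I-MMSE identity, with $z=u^2/v$, gives
$$
i(R,4^kv)=\frac1v\int_0^{2^{-k}}u\,e(R,v/u^2)\,du .
$$
Since $\sum_{k:\,2^k\le1/u}2^k\le2/u$, the third bound follows from (13).

The vector $-\alpha_{r,v}$ is the score of $X_r$ conditional on $S_v$, and $\mathbb E[\alpha_{r,v}\mid\mathcal F_r]=\alpha_r$. Thus $J(r,v)=\|\alpha_{r,v}\|_2^2-\|\alpha_r\|_2^2$, which is nonincreasing in $v$. We have
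$$
i(r,v)=I(X_t;S_v)-h(X_r)+h(X_r\mid S_v),
$$
so de Bruijn's identity gives $\partial_ri=J/2$. Therefore
$$
\int_T^{2T}\Pi(r)\,dr\le\sum_k2^k\int_T^{2T}J(r,4^kT)\,dr\le2\sum_k2^ki(2T,4^kT)\le\frac{4\delta(3T)}T .
$$
Since $r\le 2T$ on this interval, the last bound follows. ∎

*Proof of Lemma 4.3.* Let $\xi_k$ and $\omega_k$ be the conditional expectations of $\xi$ and $\omega$ given $\mathcal G_{R,4^kR}$. Since $N<\infty$, we have $\mathbb E\langle\xi,\omega_k\rangle=\mathbb E\langle\xi_k,\omega\rangle\to0$. Hence
$$
\mathbb E\langle\xi,\omega\rangle=\mathbb E\langle\xi,\omega-\omega_0\rangle+\sum_{k\ge0}\mathbb E\langle\xi_k,\omega_k-\omega_{k+1}\rangle .
$$
Lemma 4.2 gives $\|\omega-\omega_0\|_2^2\le\delta(2R)$ and
$$
\sum_k2^{-k}\|\omega_k-\omega_{k+1}\|_2^2\le\sum_k2^{-k}e(R,4^{k+1}R)\le4\delta(2R).
$$
The claim follows by the Cauchy–Schwarz inequality. ∎

*Proof of Lemma 4.4.* Let $\tau=r-t$. For every $y$ and every distribution $\kappa$, Jensen's inequality gives
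$$
-\log\nu_r(y)\le\mathrm{KL}(\kappa\|\nu_t)+\int\frac{|y-y'|^2}{2\tau}\,\kappa(dy')+\frac d2\log(2\pi\tau).
$$
Take $y=X_r-\omega$, let $\kappa$ be the law of $X_t-\omega$ given $(X_r,S_v)$, and take expectations. The left side becomes $h(\nu_r)$. The first term on the right becomes
$$
I(X_t-\omega;X_r,S_v)\le I(X_t;X_r)+i(r,v)=h(\mu_r)-\frac d2\log(2\pi e\tau)+i(r,v).
$$

For the second term, let $(X',\omega')$ be a conditionally independent copy of $(X_t,\omega)$ given $(X_r,S_v)$. Then $\mathbb E\langle X_r-X',\omega'\rangle=0$ and $\mathbb E\langle X_r-X',\omega\rangle=\tau\,\mathbb E\langle\alpha_{r,v},\omega\rangle$. The second term is therefore
$$
\frac{\mathbb E|(X_r-X')+(\omega'-\omega)|^2}{2\tau}=\frac d2+\frac{e(r,v)}\tau-\mathbb E\langle\alpha_{r,v},\omega\rangle .
$$
Adding the three terms proves the lemma. ∎

### B.2 Proof of Theorem 4.5

Translating either distribution translates its output and leaves $W$ unchanged. Both $\|D_0\|_2^2$ and $\mathcal W_2^2$ are the squared distance between the means plus their centered versions. We may thus assume that $\mu$ and $\nu$ are centered.

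Fix $t$, and let $r\ge2t$ be such that $\Pi(2^mr)<\infty$ for all $m\ge0$. This holds for almost every $r$ by Lemma 4.2. Put
$$
\Omega(r)=\delta(4r)/r+r\Pi(r)+r\Pi(2r).
$$

*Step 1: the entropy term.* Lemmas 4.1, 4.2 and 4.4, with $v=r$, give
$$
H_r\le\frac{4\delta(2r)}r+\mathbb E\langle\alpha_r-\alpha_{r,r},\omega\rangle-\mathbb E\langle\Delta_r,\omega\rangle .
$$
Apply Lemma 4.3 with $R=r$ and $\xi=\alpha_r-\alpha_{r,r}$. Here $\|\xi\|_2^2\le N^2=\Pi(r)$, so
$$
H_r\le C\Omega(r)-\mathbb E\langle\Delta_r,\omega\rangle. \tag{14}
$$

*Step 2: one increment of $\Delta$.* Let $R=2r$ and $\xi=\Delta_r-\Delta_R$, so that $\|\xi\|_2\le\|\Delta_r\|_2$. For fixed $v$, $\alpha_{r,v}$ is a reverse martingale in $r$ for $\mathcal G_{r,v}$. Hence
$$
\mathbb E[\alpha_r-\alpha_R\mid\mathcal G_{R,v}]=\mathbb E[\alpha_r-\alpha_{r,v}\mid\mathcal G_{R,v}]+(\alpha_{R,v}-\alpha_R),
$$
and this has $L^2$ norm at most $\sqrt{J(r,v)}+\sqrt{J(R,v)}$.

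Given $\mathcal F_R$, the law of $Y_r$ is $1/r$-strongly log-concave, and the function $\beta_r(\cdot)$ is $1/r$-Lipschitz. By (3), the centered vector $\beta_r-\beta_R$ conditionally satisfies the hypothesis of (5) with $\sigma^2=1/r$. Also, $S_v$ depends on $\mathcal F_t$ only through $\omega$. Therefore
$$
\|\mathbb E[\beta_r-\beta_R\mid\mathcal G_{R,v}]\|_2^2\le\frac2r\,I(Y_r;S_v\mid\mathcal F_R)\le\frac2r\,i(R,v).
$$

Sum over $v=4^kR$ with weights $2^k$ and use Lemma 4.2. This gives $N^2\le3\big(\Pi(r)+\Pi(2r)+2\delta(4r)/r^2\big)$. Lemma 4.3 and Young's inequality now yield
$$
|\mathbb E\langle\Delta_r-\Delta_{2r},\omega\rangle|\le\frac r8\|\Delta_r\|_2^2+C\Omega(r). \tag{15}
$$

*Step 3: summation.* Since $\Delta_R\to0$ in $L^2$ as $R\to\infty$, (14) and (15) give
$$
H_r\le\sum_{m\ge0}\Big(\frac{2^mr}8\|\Delta_{2^mr}\|_2^2+C\Omega(2^mr)\Big).
$$
Integrate over $r\in[2t,4t]$ and sum over $t=2^j$, $j\in\mathbb Z$. By Lemma 4.1, the left side becomes $\|D_0\|_2^2/4$, and the terms containing $\Delta$ add up to $\|D_0\|_2^2/8$.

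By Lemma 4.2, $\int_{2t}^{4t}\Omega(2^mr)\,dr\le11\cdot2^{-m}\delta(2^{m+4}t)$. For each $m$,
$$
\sum_{j\in\mathbb Z}\big[\mathcal W_2^2(\mu_{2^j},\nu_{2^j})-\mathcal W_2^2(\mu_{2^{j+m+4}},\nu_{2^{j+m+4}})\big]\le(m+4)\,\mathcal W_2^2(\mu,\nu).
$$
Thus $\|D_0\|_2^2/4\le\|D_0\|_2^2/8+C\mathcal W_2^2(\mu,\nu)$. Since $\|D_0\|_2<\infty$, the theorem follows. ∎

## Appendix C. Proofs and lemmas in Section 5

Write $w^-=w\mathbf 1_{\{|w|\le1\}}$ and $w^+=w-w^-$, so that $\varepsilon=\mathbb E|w^-|^b+\mathbb E|w^+|^a$. We use the following consequence of (8) and Itô's formula. A reverse martingale $M$ that is a smooth function of $(t,X_t)$ is an integral of $\nabla M$ against $\bar W$, so its quadratic variation is $\int|\nabla M_t|_F^2\,dt$.

### C.1 Proofs in Section 5.1

**Lemma C.1.** Suppose $|w|\le1$, and let $\hat D$ solve (9) on $(0,1]$ with $\hat D_1=0$. Then
$$
\mathbb E_{\mathbb P}\sup_{0<t\le1}|\hat D_t|^{2b}\le C\,\mathbb E|w|^b .
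$$

*Proof.* In this proof a star denotes the supremum over $t\in(0,1]$. Let
$$
\Lambda_t=\mathcal W_2\big(\mu(\cdot\mid t,X_t),\nu(\cdot\mid t,X_t)\big).
$$

*Step 1: a maximal inequality for $\Lambda$.* Let $\Gamma=|w|^2/2+\sup_{t\le1}|\langle w,B_t\rangle|$. Under both $\mathbb P$ and $\mathbb Q$, we have $|t\log\ell_t|\le\Gamma$ for $t\le1$, and $\mathbb E\Gamma^b\le C\,\mathbb E|w|^b$.

Given $X_t$, the $\mathbb P$-law of $(Y^\circ,w)$ has density $\ell_t/L_t$ with respect to its $\mathbb Q$-law. The conditional $\mathbb P$-law of $Y^\circ+w$ is $\mu(\cdot\mid t,X_t)$, and the conditional $\mathbb Q$-law of $Y^\circ$ is $\nu(\cdot\mid t,X_t)$. Apply the triangle inequality through the conditional $\mathbb P$-law of $Y^\circ$, followed by (3) and data processing:
$$
\Lambda_t^2\le2\,\mathbb E_{\mathbb P}[|w|^2\mid\mathcal F_t]+4t\,\mathbb E_{\mathbb P}\Big[\log\frac{\ell_t}{L_t}\,\Big|\,\mathcal F_t\Big]\le8\,\mathbb E_{\mathbb P}[\Gamma\mid\mathcal F_t]+4t\log\frac1{L_t}.
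$$

By (10) and Jensen's inequality, $t\log(1/L_t)\le\mathbb E_{\mathbb Q}[\Gamma\mid\mathcal F_t]$. For $\lambda>0$, let $\sigma$ be the first reverse time in $(0,1]$ at which $t\log(1/L_t)\ge\lambda$, with $\sigma=0$ if there is none. On $\{\sigma>0\}$ we have $L_\sigma\le1$. By optional stopping,
$$
\mathbb P(\sigma>0)=\mathbb E_{\mathbb Q}[L_\sigma;\sigma>0]\le\mathbb Q\Big(\sup_t\mathbb E_{\mathbb Q}[\Gamma\mid\mathcal F_t]\ge\lambda\Big).
$$
Doob's inequality, applied under each measure, gives
$$
\mathbb E_{\mathbb P}(\Lambda^*)^{2b}\le C\,\mathbb E|w|^b. \tag{16}
$$

*Step 2: restarting.* Let $\sigma\le1$ be a reverse stopping time. On $\{\sigma>0\}$, let $D^\sigma$ solve (9) on $(0,\sigma]$ with $D^\sigma_\sigma=0$. Thus $X-D^\sigma$ is the sampler of $\nu$ restarted from $X_\sigma$.

Given $\mathcal F_\sigma$, the strong Markov property identifies $(\theta_{1/\sigma+s}-\theta_{1/\sigma})_{s\ge0}$ with the process (7) for $\mu(\cdot\mid\sigma,X_\sigma)$. The restarted sampler similarly gives the process (7) for the log-concave distribution $\nu(\cdot\mid\sigma,X_\sigma)$, with the same noise. Theorem 4.5 therefore gives $\mathbb E[|D_0^\sigma|^2\mid\mathcal F_\sigma]\le C\Lambda_\sigma^2$.

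By (7), $D^\sigma_t=t\int_{1/\sigma}^{1/t}\mathbb E[D_0^\sigma\mid\mathcal F_{1/s}]\,ds$. Doob's inequality yields
$$
\mathbb E\Big[\sup_{t\le\sigma}|D^\sigma_t|^2\,\Big|\,\mathcal F_\sigma\Big]\le C\Lambda_\sigma^2. \tag{17}
$$

*Step 3: the good-$\lambda$ inequality.* Let $\sigma$ be the first reverse time at which $|\hat D|=\lambda$. By Lemma 3.2, $|\hat D_t|\le\lambda+|D^\sigma_t|$ for $t\le\sigma$. For any $\gamma>0$, (17) and Chebyshev's inequality give
$$
\mathbb P\big(|\hat D|^*>2\lambda,\ \Lambda^*\le\gamma\lambda\big)\le C\gamma^2\,\mathbb P\big(|\hat D|^*\ge\lambda\big).
$$
Integrate against $\lambda^{2b-1}d\lambda$ over $(0,n/2)$ to get
$$
2^{-2b}\,\mathbb E(|\hat D|^*\wedge n)^{2b}\le C\gamma^2\,\mathbb E(|\hat D|^*\wedge n)^{2b}+\gamma^{-2b}\,\mathbb E(\Lambda^*)^{2b}.
$$
Choose $\gamma$ small, let $n\to\infty$, and use (16). ∎

*Proof of Proposition 5.1.* Let $\hat\mu$ be the law of $Y^\circ+w^-$, and let $\hat\alpha_t=-\nabla\log\hat\mu_t$. Define $\hat D$, as a functional of the path $X$, by (9) with $\hat\alpha$ in place of $\alpha$ and with $\hat D_1=0$.

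The path laws of the forward processes of $\mu$ and $\hat\mu$ differ by at most $\mathbb P(|w|>1)\le\varepsilon$ in total variation. Lemma C.1, applied to $\hat\mu$, thus gives $\mathbb P(\sup_{t\le1}|\hat D_t|>1)\le C\varepsilon$.

The ratio $R_t=(\hat\mu_t/\mu_t)(X_t)$ is a reverse $\mathbb P$-martingale with $\mathbb E|R_t-1|\le2\varepsilon$. By (6), outside an event of probability $C\varepsilon$, we have $R_t\ge1/2$ on $(0,1]$ and $\int_0^1|\nabla R_t|^2dt\le1$. In that case
$$
\int_0^1|\alpha_t(X_t)-\hat\alpha_t(X_t)|\,dt=\int_0^1\frac{|\nabla R_t|}{R_t}\,dt\le2 .
$$
Outside both exceptional events, Lemma 3.2 gives $|D_t|\le|\hat D_t|+|D_1|+2\le|D_1|+3$. Let $t\to0$. ∎

### C.2 Proofs in Section 5.2

*Proof of Proposition 5.2.* We work under $\mathbb Q$, so $X$ satisfies (8) with $\beta$ in place of $\alpha$. Let $G_r=\nabla\bar w_r$, with entries $G_{ij}=\partial_j\bar w_i$. Then $\bar w_r=\bar w_T+\int_r^TG\,d\bar W$. By the BDG and Doob inequalities,
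$$
\Sigma:=\Big(\int_t^T|G_r|_F^2\,dr\Big)^{1/2}\qquad\text{satisfies}\qquad\|\Sigma\|_p\le C\|w\|_p .
$$

Differentiating the Gaussian kernel gives $f_r=-\operatorname{div}(\nu_r\bar w_r)/\nu_r=\langle\beta_r,\bar w_r\rangle-\operatorname{div}\bar w_r$. Therefore
$$
\nabla f_r=A_r\bar w_r+\big(G_r^\top\beta_r-\operatorname{div}G_r^\top\big), \tag{18}
$$
where the divergence is taken row by row and all functions are evaluated at $X_r$.

Consider the Riemann sums for $\int G^\top dX$ on a subinterval of $[t,T]$. The left-endpoint sums converge in probability to the forward Itô integral $\int G^\top dB$. By (8), the right-endpoint sums converge to $\int G^\top\beta\,dr-\int G^\top d\bar W$. The difference of the sums converges to the covariation $\int\operatorname{div}G^\top dr$ (see [25, Chapter IV]). We obtain the Lyons–Zheng identity
$$
\int\big(G^\top\beta-\operatorname{div}G^\top\big)\,dr=\int G^\top dB+\int G^\top d\bar W. \tag{19}
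$$

Let $\dot\Psi_r=-\Psi_rA_r$ with $\Psi_t=I$. This matrix process is $C^1$ and is adapted to the *forward* filtration. Its operator norm is at most one because $A_r\succeq0$. By (11),
$$
Z_t=\Psi_T\bar w_T+\int_t^T\Psi_r\nabla f_r\,dr .
$$
Put $M_r=\int_r^T(G^\top-G)\,d\bar W$. Insert (18) and (19), and integrate $\Psi A\bar w=-\dot\Psi\bar w$ by parts. This gives
$$
Z_t=\bar w_t+\int_t^T\Psi_rG_r^\top\,dB_r-\int_t^T\Psi_r\,dM_r .
$$
The last integral is a pathwise Stieltjes integral, which exists because $\Psi$ is $C^1$.

Define the reverse-adapted process $V$ by $V_r=M_r-\int_r^TA_uV_u\,du$. Then $d(\Psi V)=\Psi\,dM$ and $V_T=0$. Hence
$$
Z_t=\bar w_t+\int_t^T\Psi_rG_r^\top\,dB_r+V_t. \tag{20}
$$

The first term in (20) has $L^p$ norm at most $\|w\|_p$. The second is a forward Itô integral with quadratic variation at most $\Sigma^2$, so the BDG inequality bounds it by $C\|\Sigma\|_p$.

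For the third term, Itô's formula in reverse time and $A\succeq0$ give
$$
|V_r|^2\le2\int_r^T\big\langle V,(G^\top-G)\,d\bar W\big\rangle+4\Sigma^2 .
$$
The BDG inequality with exponent $p/2$ yields $\mathbb E(V^*)^p\le C\,\mathbb E(V^*\Sigma)^{p/2}+C\,\mathbb E\Sigma^p$. Stop when $|V|$ reaches $n$, apply the Cauchy–Schwarz inequality, and let $n\to\infty$. We get $\|V^*\|_p\le C\|\Sigma\|_p$. ∎

*Proof of Proposition 5.3.* Steps 1 to 3 take place under $\mathbb Q$.

*Step 1: linearizing the likelihood ratio.* Let
$$
\rho_t=L_t-1-f_t=\mathbb E_{\mathbb Q}[\psi_t\mid\mathcal F_t],\qquad\psi_t=\ell_t-1-\langle w,B_t\rangle/t .
$$
Given $w$, the variable $\psi_t$ is distributed as $e^{u\zeta-u^2/2}-1-u\zeta$, where $u=|w|/\sqrt t$ and $\zeta\sim\mathcal N(0,1)$. Hence
$$
\mathbb E[|\psi_t|\mid w]\le C\min\{u,u^2\},\qquad\mathbb E[|\psi_t|^b\mid w]\le Cu^{2b}\quad\text{if }u\le1 .
$$
Define $\rho^\pm$ and $f^\pm$ with $w^\pm$ in place of $w$. Then $\rho=\rho^-+\rho^+$ and $f=f^-+f^+$. All four are reverse martingales, because $\ell_t$ and $\langle w,B_t\rangle/t$ are reverse martingales for $\sigma(Y^\circ,w)\vee\mathcal F_t$.

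For such a martingale $M$, let
$$
N_t(M)=\max\Big\{\sup_{r\ge t}|M_r|,\ \Big(\int_t^\infty|\nabla M_r|^2dr\Big)^{1/2}\Big\}.
$$
Apply (6) with exponent $b$ to $\rho^-$ and $f^-$, and with exponent $1$ to $\rho^+$ and $f^+$. For $t\ge1$ this gives
$$
\mathbb Q\big(N_t(\rho)>\tfrac14t^{-a/2}\big)\le Ct^{-b(1-a/2)}\,\mathbb E|w^-|^{2b}+Ct^{a/2}\,\mathbb E\min\Big\{\frac{|w^+|}{\sqrt t},\frac{|w^+|^2}t\Big\},
$$
$$
\mathbb Q\big(N_t(f)>\tfrac14t^{-1/3}\big)\le Ct^{-b/6}\,\mathbb E|w^-|^b+Ct^{-1/6}\,\mathbb E|w^+| .
$$
Sum these bounds over $t=2^j$, $j\ge0$. Since $1<a<2$, splitting at $t=x^2$ shows that $\sum_tt^{a/2}\min\{x/\sqrt t,\,x^2/t\}\le Cx^a$. The total probability is therefore at most $C\varepsilon$.

Outside these events, $|L_r-1|\le\frac12t^{-1/3}\le\frac12$ for every dyadic $t\ge1$ and $r\in[t,2t]$. Use the identity $\nabla L/L-\nabla f=(\nabla\rho-(L-1)\nabla f)/L$ and the Cauchy–Schwarz inequality on each interval $[t,2t]$:
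$$
\int_1^\infty\Big|\frac{\nabla L_r}{L_r}-\nabla f_r\Big|\,dr\le\sum_{t=2^j,\ j\ge0}\sqrt t\,\big(t^{-a/2}+t^{-2/3}\big)\le C. \tag{21}
$$

*Step 2: linearizing the drift.* Fix $T>1$ and let $Z$ solve (11). By (4),
$$
|\beta_r(X_r)-\beta_r(X_r-Z_r)-A_rZ_r|\le C|Z_r|^a\,r^{-(1+a)/2}. \tag{22}
$$
By linearity, $Z=Z^-+Z^+$, where $Z^\pm$ corresponds to $w^\pm$. Let
$$
\Xi^\pm=|Z^\pm_1|^a+\int_1^T|Z_r^\pm|^a\,r^{-(1+a)/2}dr .
$$
The weight is integrable on $[1,\infty)$. Proposition 5.2 with exponent $a$ gives $\mathbb E\,\Xi^+\le C\varepsilon$. With exponent $b$ and Minkowski's inequality, it gives $\mathbb E(\Xi^-)^{b/a}\le C\varepsilon$. Thus $\Xi^-,\Xi^+\le1$ outside an event of probability $C\varepsilon$, with $C$ independent of $T$.

*Step 3: comparison.* We have $\dot Z_r=g_r-\beta_r(X_r-Z_r)$, where $g_r=A_rZ_r-\nabla f_r+\beta_r(X_r-Z_r)$. The difference from the forcing in (9) is
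$$
\alpha_r(X_r)-g_r=\big[\beta_r(X_r)-\beta_r(X_r-Z_r)-A_rZ_r\big]-\Big[\frac{\nabla L_r}{L_r}-\nabla f_r\Big].
$$
Lemma 3.2, (21) and (22) give $|D_1|\le|D_T-\bar w_T|+C$ outside an event of $\mathbb Q$-probability $C\varepsilon$.

As $T\to\infty$, $\bar w_T\to\mathbb Ew$ in $\mathbb Q$-probability by (12). The same holds for $D_T$, by Lemma 3.1 and the equivalence of $\mathbb P$ and $\mathbb Q$ on $\mathcal F_1$. Hence $\mathbb Q(|D_1|>K)\le C\varepsilon$ for some $K=K(a,b)$.

*Step 4: change of measure.* Since $D_1$ is $\mathcal F_1$-measurable,
$$
\mathbb P(|D_1|>K)\le2\,\mathbb Q(|D_1|>K)+2\,\mathbb E_{\mathbb Q}[L_1-1;\ L_1-1>1].
$$
Write $L_1-1=U^-+U^+$, where $U^\pm=\rho_1^\pm+f_1^\pm$. The bounds in Step 1 give $\mathbb E_{\mathbb Q}|U^-|^b+\mathbb E_{\mathbb Q}|U^+|\le C\varepsilon$. On the event $\{L_1-1>1\}$ we have $L_1-1\le(2|U^-|)^b+2|U^+|$. So the last expectation is at most $C\varepsilon$. ∎

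### C.3 Proofs in Section 5.3

*Proof of Theorem 5.4.* Propositions 5.1 and 5.3 give $\mathbb P(|D_0|>K+3)\le C\varepsilon$. By Brownian scaling, dilating $\mu$ and $\nu$ by a common factor dilates the law of $(X_0,Y_0)$ by that factor. Dilate by $(K+3)/\lambda$, and absorb $(K+3)^b$ into the constant. ∎

*Proof of Corollary 5.5.* Choose $1<a<\min\{2,p_0\}$ and $b=p_1+1$. For $x>0$, the hypothesis gives $c(\lambda)\le c(x)(\lambda/x)^{p_0}$ when $\lambda\le x$, and $c(\lambda)\le c(x)(\lambda/x)^{p_1}$ when $\lambda\ge x$. Since $c'(\lambda)\le p_1c(\lambda)/\lambda$,
$$
\int_0^\infty c'(\lambda)\min\{(x/\lambda)^a,(x/\lambda)^b\}\,d\lambda\le p_1\Big(\frac1{p_0-a}+1\Big)c(x).
$$
Integrate the bound of Theorem 5.4 against $c'(\lambda)\,d\lambda$, and take the infimum over couplings. The choice $c(x)=x^p$ gives the upper bound in (1). The lower bound holds because $(X_0,Y_0)$ is a coupling. ∎

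*Proof of Corollary 5.6.* If $U$ is independent of $g$, then $\|\langle g,U\rangle\|_p=\|g_1\|_p\|U\|_p$. Apply this to $U=\Phi_\nu(W)-\Phi_{\nu'}(W)$ and use (1). ∎

### C.4 Proof of Proposition 5.7

*The case $p=1$.* It suffices to take $d=2$. We use the theorem of Naor and Schechtman [26]: every embedding into $L^1$ of the probability measures on $\{0,\dots,n\}^2$, with metric $\mathcal W_1$, has distortion at least a constant times $\sqrt{\log n}$.

Let $\phi$ be the standard Gaussian density, and let $\chi$ be a smooth probability density supported in the ball of radius $1/4$. For a probability measure $\kappa$ on the grid, set
$$
\nu_\kappa=\phi+s\,(\kappa-\delta_0)*\chi .
$$
For $s=s(n)>0$ small enough, all these functions are positive, strongly log-concave densities. By Kantorovich duality,
$$
\tfrac s2\,\mathcal W_1(\kappa,\kappa')\le\mathcal W_1(\nu_\kappa,\nu_{\kappa'})=s\,\mathcal W_1(\kappa*\chi,\kappa'*\chi)\le s\,\mathcal W_1(\kappa,\kappa').
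$$
The first inequality holds because a $1$-Lipschitz function on the grid has a $2$-Lipschitz extension that is constant on the ball of radius $1/4$ around each grid point.

A simultaneous coupling with ratio $r$ would give an embedding $\kappa\mapsto X_{\nu_\kappa}$ into $L^1(\mathbb R^2\text{-valued})$ with distortion at most $2r$. Placing the two coordinates side by side gives an embedding into scalar $L^1$ with distortion at most $2\sqrt2\,r$. Letting $n\to\infty$ contradicts [26].

*The case $p=\infty$.* For a unit vector $u$, let $\nu^u$ be uniform on the segment $[-u,u]$. Then $\nu^u=\nu^{-u}$ and $\mathcal W_\infty(\nu^u,\nu^{u'})\le|u-u'|$. Given a simultaneous coupling with ratio $r$, let $F(u)=\langle X_{\nu^u},u\rangle$, so that $\mathbb EF(u)^2=1/3$.

On a countable dense symmetric subset of the sphere, $F$ is almost surely odd, bounded by one, and $(r+1)$-Lipschitz. Its continuous extension has the same properties, and it still satisfies $\mathbb EF(u)^2=1/3$ by dominated convergence. Since $F$ is odd, it has mean zero on the sphere. The Poincaré inequality for the uniform measure on the sphere gives
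$$
\frac13=\mathbb E\int_{S^{d-1}}F^2\le\frac{(r+1)^2}{d-1}.
$$

Finally, for $1<p<\infty$, the choice $X_\nu=\Phi_\nu(W)$ and Corollary 5.5 give $r_p(d)\le C_p$ for every $d$. ∎
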